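# Herding Projections with an Optimal, Dimension-Free Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herding approximates the projection $Py$ of a point $y$ onto a compact convex set $C$ by an average of $t$ points. Grünewälder (2018) showed for polytopes that the error is of order $1/t$ exactly when the run satisfies a balance assumption. We replace this assumption by a geometric condition and determine the constant. The error is at most $(2\|Py\|+8\rho^2/(\delta\mu))/t$, where $\rho$ is the radius of $C$ around $Py$, $\delta$ is the radius of the largest ball around $Py$ in its minimal face, and $\mu$ measures the angle at which $C$ leaves that face. The bound covers all polytopes and many sets with infinitely many extremes, and it contains no dimension. Together with the elementary $1/\sqrt t$ bound, it is optimal up to an absolute factor at every $t$. For targets in a finite-dimensional $C$, the condition $\mu>0$ is necessary and sufficient for the rate to survive bounded errors in the weights. For polytopes we also give a constant that is polynomial in the inverse pyramidal width. Its degree is set by the dimension of the minimal face and is optimal up to a factor of two.

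## 1. Introduction

Herding (Welling, 2009) needs only one linear maximization per step, which makes it attractive for projecting onto large convex sets in kernel spaces. If a ball of radius $\delta$ around the target lies in the set, the error is of order $1/(\delta t)$ in any dimension (Chen et al., 2010). Non-trivial projections lie in the boundary, where there is no such ball.

Theorem 2 of Grünewälder (2018) addresses this case for finitely many candidate points. It states that the rate is $1/t$ if, and only if, the weights act in a balanced way on those points outside the minimal face that are chosen infinitely often (Assumption 1 there). This is a condition on the whole run. Explicit constants are given only in special geometries, and they grow with the dimension. That paper asks whether the assumption can fail, how often and for how long points outside the minimal face are chosen, and what happens when extremes accumulate at that face. We take up these questions and determine the worst-case error.

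### 1.1 Literature

For finitely many candidates the bare rate follows from the perceptron cycling theorem (Block and Levin, 1970). Gelfand et al. (2010) observed this for targets in the set, and inequality (4) below extends the argument to all targets. Targets outside the set were also considered by Chen et al. (2014). We therefore do not claim the bare rate for polytopes as new.

Quantitative cycling theorems are due to Amaldi and Hauser (2005), Czerwiński et al. (2026) and Harks (2026). Czerwiński et al. bound greedy sums of unit vectors from a finite set $T\subset\mathbb R^d$ by $(2/\delta_T)^{d-1}$, where $\delta_T$ is the least non-zero distance from a vector of $T$ to a span of others. Harks allows oracle errors and non-symmetric scores. His general explicit estimate is also exponential in $d$, and his Frank–Wolfe application concerns solutions in the relative interior. For projections, both estimates depend on the target through the set of increments.

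Herding is the conditional gradient method with step size $1/t$ (Bach et al., 2012). For related step sizes, Wirth et al. (2023) obtain fast rates on polytopes under strict complementarity.

Two earlier ideas enter our proofs. Sharifnassab et al. (2020) treat a greedy rule as a perturbed non-expansive system and obtain, in the polyhedral case, finite constants that are uniform in the drift. We use a discrete form of this viewpoint. The potential in Lemma 6(b) is modelled on the face-by-face invariant regions of Adler et al. (2005) and is related to the cylinders of Amaldi and Hauser (2005) and the face cuts of Harks (2026).

### 1.2 Contributions

Our *first theorem* gives an explicit constant for boundary projections that involves neither the dimension of $C$ nor the number of its extremes. The *second theorem* gives matching lower bounds. The *third theorem* characterizes by geometry alone when the rate is stable under errors. For polytopes we then derive a constant in terms of the pyramidal width, with an exponent governed by the minimal face rather than the ambient space. The *last theorem* shows that this exponent must grow linearly.

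## 2. Compact Convex Projections

Let $C$ be a non-empty compact convex subset of a real Hilbert space $\mathcal H$, and let $S$ be compact with $\operatorname{ex}C\subseteq S\subseteq C$. A continuous linear functional has the same maximum on $S$ as on $C$.

**Algorithm 1.** Input: $y\in\mathcal H$ and $S$.

1. [Initialize] $w_0=y$.
2. [Optimization oracle] $x_t\in\arg\max_{x\in S}\langle w_{t-1}+e_t,x\rangle$, with ties broken arbitrarily.
3. [Update weight] $w_t=w_{t-1}+y-x_t$.
4. [Output] After $t$ rounds of steps 2 and 3, return $p_t=(x_1+\dots+x_t)/t$.

Herding is the case $e_t=0$, and we then speak of a *run*. If the errors are arbitrary subject to $\|e_t\|\le\varepsilon$, we speak of an *$\varepsilon$-run*.

### 2.1 Rate of Convergence

The minimal face containing $Py$ is
$$F=\{x\in C: Py-s(x-Py)\in C\text{ for some }s>0\}.$$
We assume throughout that $k=\dim F$ is finite. The set $C$ may have infinite dimension. Put $C_c=C-Py$, $F_c=F-Py$ and $U_F=\operatorname{span}F_c$. It is standard that $F$ is compact and convex, that $Py$ is in its relative interior, and that $\langle y-Py,\cdot\rangle$ is non-positive on $C_c$ and zero on $F_c$.

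**The geometric quantities.** Let $\rho=\max_{x\in C}\|x-Py\|$. For $k\ge1$, let $\delta$ be the radius of the largest ball of $U_F$ around $0$ that lies in $F_c$.

The *sharpness* $\mu$ of $F$ is the largest number in $[0,1]$ for which some $n\perp U_F$ with $\|n\|\le1$ satisfies
$$\langle n,Py-x\rangle\ge\mu\operatorname{dist}(x,F)\qquad\text{for all }x\in C.\tag{1}$$
A largest number exists by weak compactness, and $\mu=1$ if $F=C$. By convexity it suffices to check (1) at the extremes.

If $F$ is a polytope and $k\ge 1$, let $\sigma\in(0,1]$ be the minimum of $\operatorname{dist}(x,\operatorname{aff}G)/\operatorname{dist}(x,G)$ over non-empty faces $G\ne F$ of $F$ and vertices $x\notin G$ of $F$. Set
$$\kappa=\min\{\rho/\delta,\ k\sigma^{1-k}\}\ge1 .$$
The second entry is omitted if $F$ is not a polytope, and $\kappa=1$ if $k=0$.

**The theorems.** We couple the algorithm to a process that lives in $U_F$ and is driven by the same choices. Sharpness lets us shift this process along $n$ so that its distance to the centered weight never increases.

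**Theorem 1** *If $\mu>0$, then every $\varepsilon$-run satisfies, for all $t\ge1$,*
$$\|p_t-Py\|\le\frac bt\qquad\text{and}\qquad\sum_{s\ge1}\operatorname{dist}(x_s,F)\le\frac b\mu,\qquad\text{where }\ b=2\|Py\|+\frac{8(\rho+\varepsilon)\kappa}{\mu}.$$

The dependence on $\delta$ and $\mu$ cannot be improved, even in $\mathbb R^3$.

**Theorem 2** *Let $0<\delta_0\le1/4$, $0<\mu_0\le1/2$ and $t\ge1$, and put*
$$E=\min\Big\{\frac1{\sqrt t},\frac1{\delta_0\mu_0t}\Big\}.$$
*Consider the problems with $\|Py\|\le1$, $\rho\le2$, $k\ge1$, $\delta\ge\delta_0$ and $\mu\ge\mu_0$.*

- *Every run on such a problem has $\|p_t-Py\|\le33E$.*
- *On some such problem, with $C$ a tetrahedron, every run has $\|p_t-Py\|\ge E/32$.*
- *On some such problem, with $C$ a tetrahedron, every run has $\sum_s\operatorname{dist}(x_s,F)\ge1/(128\,\delta_0\mu_0^2)$.*

Sharpness is also the exact condition for a rate that is stable under errors.

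**Theorem 3** *Let $\dim\mathcal H<\infty$.*

- *For $y\in C$, we have $\mu>0$ if, and only if, for every $\varepsilon$ every $\varepsilon$-run has error $O(1/t)$.*
- *Fix $\varepsilon>0$. There is a single $b$ such that all $\varepsilon$-runs, for all $y\in\mathcal H$, have error at most $b/t$ if, and only if, $C$ is a polytope.*

#### 2.1.1 Examples

**Polytopes.** Let $C$ be a polytope of diameter $D>0$. Its facial distance is
$$\Phi=\min_G\operatorname{dist}\big(G,\operatorname{conv}(\operatorname{ex}C\setminus G)\big),$$
where $G$ ranges over the non-empty proper faces. It equals the pyramidal width of the vertex set (Peña and Rodríguez, 2019).

**Corollary 4** *For every polytope and every $y\in\mathcal H$ we have $\mu\ge\Phi/D$. With $k'=\max\{k,1\}$, the constant of Theorem 1 satisfies*
$$b\le2\|Py\|+8k'(D+\varepsilon)(D/\Phi)^{k'}.$$
*If $S$ is finite and $F\neq C$, then points outside $F$ are chosen at most $b/(\mu\min_{x\in S\setminus F}\operatorname{dist}(x,F))$ times in total.*

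So the set of points to which Assumption 1 of Grünewälder (2018) refers is always empty. The constant also stays bounded when $Py$ approaches a smaller face and $\delta$ tends to zero. An exponent that grows with $k$ is unavoidable.

**Theorem 5** *Let $m\ge1$ and let $\theta\in(0,9^{-m}]$ be rational. There are a simplex $C\subset\mathbb R^{2m}$, contained in the ball of radius $2$ around the origin and with $\Phi\ge\theta/\sqrt{8m}$, a point $y\in C$ with $k=2m-2$, and a run with $S=\operatorname{ex}C$ such that*
$$\|p_t-y\|\ge 9^{1-m}\theta^{-m}/t\qquad\text{for all large }t.$$

For even $k$ the constant can therefore be of order $\Phi^{-(k/2+1)}$.

**Sets without a gap.** Theorem 1 does not need the extremes outside $F$ to be separated from $F$. For instance, if $C$ is a half-ball in $\mathbb R^d$ and $F$ is its flat side, then extremes accumulate at $F$ and yet $\mu=1$. The same holds for the base of any right cylinder over a finite-dimensional compact convex set.

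**Late choices outside the face.** The number of choices outside $F$ is bounded by Corollary 4, but their times are not. Take $S=\{(-1,\frac12),(1,\frac12),(2,-\frac12)\}$ and $y=(s,\frac12)$ with small $s>0$. The first two points alternate, and $w_{2i}=((2i+1)s,\frac12)$, until $(2i+1)s$ reaches $\frac12$. The third point is thus first chosen at a time close to $1/(2s)$, while $b$ and $1/\mu$ stay bounded as $s\to0$.

## 3. Discussion and Open Problems

Theorems 1 and 2 determine the worst-case error in terms of $\delta$, $\mu$ and $t$ up to an absolute factor. Three matters remain open.

First, the exponent of $1/\Phi$ for faces of dimension at most $k$ is only located between $\lfloor k/2\rfloor+1$ and $\max\{k,1\}$. These agree for $k\le2$. The lower bound in Theorem 5, unlike those in Theorem 2, uses the freedom to break ties.

Second, the necessity in Theorem 3 concerns runs with errors. A particular error-free run may converge fast although $\mu=0$.

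Third, we say nothing about minimal faces of infinite dimension.

## 4. The Proofs of the Theorems and the Corollary

Write $\bar x_t=x_t-Py$ and $u_t=w_t-(t+1)(y-Py)$. Then $u_0=Py$ and
$$u_t=u_{t-1}-\bar x_t,\qquad u_t-u_0=t(Py-p_t).\tag{2}$$

### 4.1 The First Theorem

We begin with the process in the minimal face.

**Lemma 6** *Let $\eta_1,\eta_2,\ldots\in\mathcal H$ have norm at most $\tau$. Let $q_0=0$, let $z_t$ be the projection of $q_{t-1}+\eta_t$ onto $F_c$, and let $q_t=q_{t-1}-z_t$. Then*
$$z_t\in\arg\max_{z\in F_c}\langle q_t+\eta_t,z\rangle\tag{3}$$
*and $\|q_t\|\le2\tau\kappa$ for all $t$.*

**Proof** The residual of the projection is $q_t+\eta_t$, which gives (3). All $q_t$ lie in $U_F$, so we may assume $k\ge1$.

**(a)** *We have $\|q_t\|\le2\tau\rho/\delta$.* Suppose $\|q_t\|>2\tau\rho/\delta$. Comparing $z_t$ with $\delta q_t/\|q_t\|$ in (3) gives
$$\langle q_t,z_t\rangle\ge\delta\|q_t\|-\tau\delta-\tau\rho\ge0.$$
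Hence $\|q_{t-1}\|=\|q_t+z_t\|\ge\|q_t\|$. So there is no first time at which the bound fails.

**(b)** *If $F$ is a polytope, then $\|q_t\|\le\tau k\sigma^{1-k}$.* For a non-empty face $G$ of $F_c$, let $N_G$ be the cone of all $v\in U_F$ for which every point of $G$ maximizes $\langle v,\cdot\rangle$ on $F_c$. We use the following standard facts. The cones of the vertices cover $U_F$, and $N_{F_c}=\{0\}$. The span of $N_G$ is the orthogonal complement in $U_F$ of $L_G=\operatorname{span}(G-G)$. The relative boundary of $N_G$ is the union of the $N_{G'}$ with $G'\supsetneq G$. The projection $\Pi_G$ onto $N_G$ satisfies
$$\|\Pi_Gq\|^2=\|q\|^2-\operatorname{dist}(q,N_G)^2=\max_{v\in N_G}\big(2\langle q,v\rangle-\|v\|^2\big).$$

Fix $\tau'>\tau$, put $r_j=j\tau'\sigma^{1-j}$, and define on $U_F$
$$V(q)=\max_G\big(r_{\dim G}^2+\|\Pi_Gq\|^2\big).$$
Then $V(q)\ge\max\{\|q\|^2,r_k^2\}$ and $V(0)=r_k^2$. It suffices to show $V(q_t)\le V(q_{t-1})$ and then let $\tau'\downarrow\tau$.

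Let $G$ attain the maximum at $q_t$, and let $j=\dim G$. If $j=k$, then $V(q_t)=r_k^2$ and we are done. Otherwise put $v=\Pi_Gq_t$ and $s=(r_{j+1}^2-r_j^2)^{1/2}>0$. Maximality gives
$$\|q_t-v\|\le r_j,\qquad\|\Pi_{G'}q_t\|^2\le\|v\|^2-s^2\quad\text{for all }G'\supsetneq G.$$
So $v$ lies in no such $N_{G'}$ and is relatively interior to $N_G$. Consequently $q_t-v\in L_G$ and $\Pi_{G'}q_t=\Pi_{G'}v$. The second inequality now reads $\operatorname{dist}(v,N_{G'})\ge s$. Hence $N_G$ contains the ball of radius $s$ around $v$ in its span.

Let $x\notin G$ be a vertex of $F_c$, let $z$ be its nearest point in $G$, and let $a$ be the component of $x-z$ orthogonal to $L_G$. Write $\|a\|=\|x-z\|\sin\varphi$ with $\varphi\in(0,\pi/2]$. Since $v+sa/\|a\|\in N_G$, we have $\langle v,x-z\rangle\le-s\|a\|$. Therefore
$$\langle q_t+\eta_t,x-z\rangle\le\|x-z\|\,(r_j\cos\varphi+\tau-s\sin\varphi).$$
We have $\sin\varphi\ge\sigma$, and $\sin\varphi=1$ if $j=0$. In both cases $r_{j+1}\sin\varphi\ge r_j+\tau'$, so
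$$s^2\sin^2\varphi\ge(r_j+\tau')^2-r_j^2\sin^2\varphi\ge(r_j\cos\varphi+\tau')^2.$$
Thus $\langle q_t+\eta_t,x-z\rangle<0$, and no vertex outside $G$ is a maximizer in (3). It follows that $z_t\in G$. As $v\in N_G$ and $0\in F_c$, we get $\langle v,z_t\rangle\ge0$, and
$$V(q_{t-1})\ge r_j^2+2\langle q_t+z_t,v\rangle-\|v\|^2\ge r_j^2+\|v\|^2=V(q_t).\qquad\blacksquare$$

**Proof of Theorem 1** **(i)** For every $z\in F_c$, the choice of $x_t$ and the properties of $Py$ give
$$\langle u_{t-1}+e_t,\bar x_t-z\rangle=\langle w_{t-1}+e_t,\bar x_t-z\rangle-t\langle y-Py,\bar x_t\rangle\ge0.\tag{4}$$

**(ii)** Apply Lemma 6 with $\eta_t=\bar x_t+e_t$ and $\tau=\rho+\varepsilon$. Put $R=2\tau\kappa$ and $c=(R+\tau)n/\mu$, with $n$ from (1). Let $z'$ be the point of $F_c$ nearest to $\bar x_t$. By (3),
$$\langle q_t+\eta_t,\bar x_t-z_t\rangle\le\langle q_t+\eta_t,\bar x_t-z'\rangle\le(R+\tau)\operatorname{dist}(x_t,F).$$
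By (1), $\langle c,\bar x_t-z_t\rangle\le-(R+\tau)\operatorname{dist}(x_t,F)$. Adding the two gives
$$\langle q_t+\eta_t+c,\bar x_t-z_t\rangle\le0.\tag{5}$$

**(iii)** Let
$$a_t=u_t-q_t-c.$$
For $t\ge1$ we have $a_t=(u_{t-1}+e_t)-(q_t+\eta_t+c)$, so (4) and (5) give $\langle a_t,\bar x_t-z_t\rangle\ge0$. Since $a_{t-1}=a_t+(\bar x_t-z_t)$, it follows that $\|a_t\|\le\|a_{t-1}\|$. Hence
$$\|u_t-u_0\|\le2\|a_0\|+\|q_t\|\le2\|u_0\|+\frac{2(R+\tau)}\mu+R\le2\|u_0\|+\frac{8\tau\kappa}\mu.\tag{6}$$
By (2) this is the first claim. The second follows from
$$\mu\sum_{s\le t}\operatorname{dist}(x_s,F)\le\langle n,u_t-u_0\rangle\le b.\qquad\blacksquare$$

The derivation of (6) did not use $w_0=y$. It holds for any starting weight, with $u_0=w_0-(y-Py)$.

### 4.2 The Second Theorem

**Proof** **(i)** Theorem 1 gives $b\le2+32/(\delta_0\mu_0)\le33/(\delta_0\mu_0)$. Inequality (4) with $z=0$ gives $\|u_t\|^2\le\|u_{t-1}\|^2+\rho^2$. So $\|u_t-u_0\|\le1+\sqrt{1+4t}\le4\sqrt t$, and the upper bound follows.

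**(ii)** For $\alpha\in[2\delta_0,\frac12]$ and $\beta\in[2\mu_0,1]$, let $y=(\frac12,0,0)$ and $S=y+\{v_+,v_-,v_0,v_1\}$, where
$$v_\pm=(\pm1,-\alpha,0),\qquad v_0=(0,\alpha,0),\qquad v_1=(0,1,-\beta).$$
Since $v_++v_-+2v_0=0$, we have $Py=y$ and $F_c=\operatorname{conv}\{v_+,v_-,v_0\}$. Moreover $\rho\le2$ and $\delta=\alpha/\sqrt{1+4\alpha^2}\ge\delta_0$. The choice $n=(0,0,1)$ shows $\mu\ge\beta/2\ge\mu_0$.

The vector $(0,\beta,1+\alpha)$ has norm at most $2$ and inner product $-\alpha\beta$ with each of $v_+,v_-,v_1$. Until $v_0$ is chosen, the error is therefore at least $\alpha\beta/2$.

Suppose $v_0$ is chosen at the weight $(w^{(1)},w^{(2)},w^{(3)})$. The first coordinate always lies in $\frac12+\mathbb Z$, so comparison with $v_\pm$ gives $\alpha w^{(2)}\ge\frac12-\alpha w^{(2)}$. Comparison with $v_1$ then gives
$$\beta w^{(3)}\ge(1-\alpha)w^{(2)}\ge\frac1{8\alpha}.$$
The third coordinate is $\beta$ times the number of choices of $v_1$, so it never decreases. By (2), every run satisfies, for all $t$,
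$$\|p_t-y\|\ge\min\Big\{\frac{\alpha\beta}2,\frac1{8\alpha\beta t}\Big\}.$$
Choosing $\alpha,\beta$ with $\alpha\beta=\max\{4\delta_0\mu_0,1/(2\sqrt t)\}$ gives the bound $E/32$.

**(iii)** As $p_t\to y$, the point $v_0$ is eventually chosen. By then $v_1$ has been chosen at least $1/(8\alpha\beta^2)$ times, and $\operatorname{dist}(v_1,F_c)\ge\frac12$. Take $\alpha=2\delta_0$ and $\beta=2\mu_0$. $\blacksquare$

### 4.3 The Third Theorem

**Proof** The rates follow from Theorem 1 and Corollary 4. For the converses fix $y\in C$ and $\varepsilon>0$, and suppose that every $\varepsilon$-run has error $O(1/t)$. By (2), every such run has bounded weights.

Call $\bar x\in S-y$ *admissible* at $w$ if it maximizes $\langle w+e,\cdot\rangle$ on $C_c$ for some $\|e\|<\varepsilon$. Call a set *invariant* if it is closed under the steps $w\mapsto w-\bar x$ with $\bar x$ admissible at $w$. Let $\mathcal R(w)$ be the closure of the set reachable from $w$ by such steps. A given $\bar x$ is admissible on an open set of weights, so $\mathcal R(w)$ is invariant.

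**(i)** *There is a non-empty compact invariant set $M\subseteq\mathcal R(y)$ on which only points of $F_c$ are admissible.*

For some $w$ reachable from $y$, the set $\mathcal R(w)$ is bounded. Otherwise we could concatenate finite paths to an unbounded $\varepsilon$-run. By Zorn's lemma, $\mathcal R(w)$ contains a minimal non-empty compact invariant set $M$.

Let $K$ be the convex cone generated by all points that are admissible somewhere on $M$. If $\bar x$ is admissible at $w\in M$, then $\mathcal R(w-\bar x)=M$ contains $w$, so $-\bar x\in\operatorname{cl}K$. Hence $\operatorname{cl}K$ is a subspace. In finite dimension a convex set and its closure have the same relative interior, so $K=\operatorname{cl}K$. Thus $-s\bar x\in C_c$ for some $s>0$, which means $\bar x\in F_c$.

**(ii)** For the first statement we may assume $F\ne C$. Let $P_F$ be the orthogonal projection onto $U_F$. Put $r=\rho^2/\delta$, or $r=0$ if $k=0$, and take $\varepsilon=r+2$.

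If $k\ge1$, an error-free step from $w\in M$ uses a point $\bar x\in F_c$ with $\langle P_Fw,\bar x\rangle\ge\delta\|P_Fw\|$. It lowers $\|P_Fw\|^2$ by at least $\rho^2$ whenever $\|P_Fw\|>r$. So for any $k$ there is a $w\in M$ with $\|P_Fw\|\le r$. Put $c=w-P_Fw$.

Let $x\in C_c\setminus F_c$, let $z$ be its nearest point in $F_c$, and let $a=(x-z)/\|x-z\|$. Since $\|c+a-w\|<\varepsilon$, part (i) shows that $\langle c+a,\cdot\rangle$ attains its maximum over $C_c$ in $F_c$. That maximum is $\langle a,z\rangle$. Hence $-\langle c,x\rangle\ge\|x-z\|$, and so $\mu\ge1/\|c\|>0$.

**(iii)** For the second statement, apply (i) to each extreme point $y$. Then $F_c=\{0\}$, and $M$ lies within distance $b$ of $y$. For all weights in the open ball of radius $\varepsilon$ around a point of $M$, the only maximizer in $S$ is $y$. These balls, one for each extreme point, are disjoint and lie in a bounded set. So there are finitely many extremes. $\blacksquare$

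### 4.4 The Corollary

**Proof** We first show that
$$\operatorname{dist}\big(\operatorname{aff}G,\operatorname{conv}(\operatorname{ex}C\setminus G)\big)\ge\Phi\tag{7}$$
for every non-empty proper face $G$. Let $\Gamma>0$ be the minimum of the left side. Suppose it is attained by $G$, $a\in\operatorname{aff}G$ and $x\in\operatorname{conv}(\operatorname{ex}C\setminus G)$.

If $a\notin G$, then $a$ violates the inequality of some facet $G'$ of $G$. For a vertex $g$ of $G$ outside $G'$ there is then an $s\in(0,1)$ with $(1-s)g+sa\in\operatorname{aff}G'$. This point has distance $s\Gamma<\Gamma$ from $(1-s)g+sx\in\operatorname{conv}(\operatorname{ex}C\setminus G')$, a contradiction. So $a\in G$ and $\Gamma\ge\Phi$.

By (7), $\sigma\ge\Phi/D$. If $F\ne C$, apply (7) with $G=F$. The direction between the two nearest points gives a unit vector $n\perp U_F$ with $\langle n,Py-x\rangle\ge\Phi$ for every vertex $x\notin F$. Hence $\mu\ge\Phi/D$. All claims now follow from Theorem 1. $\blacksquare$

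### 4.5 The Last Theorem

The simplex is built in $m$ levels. Each level turns repeated oscillations of one coordinate into growth of the next, and gains a factor of order $1/\theta$.

**Proof** **(i) The simplex.** Let $g_1,f_1,\dots,g_m,f_m$ be an orthonormal basis of $\mathbb R^{2m}$, let $f_0=0$, and put
$$d_i=g_i+\tfrac14f_{i-1},\qquad A_i=d_i-\theta f_i,\qquad B_i=-d_i.$$
Let $S_j=\{0\}\cup\{A_i,B_i:i\le j\}$ and $C=\operatorname{conv}S_m$. All these points have norm at most $2$.

The vector $v=\sum_i(\alpha_iA_i+\beta_iB_i)$ has $g_i$-coordinate $\alpha_i-\beta_i$ and $f_i$-coordinate $-\theta\alpha_i+(\alpha_{i+1}-\beta_{i+1})/4$, where $\alpha_{m+1}=\beta_{m+1}=0$. Therefore
$$\sum_i(|\alpha_i|+|\beta_i|)\le2\sum_i|\alpha_i|+\sum_i|\alpha_i-\beta_i|\le\frac2\theta\|v\|_1\le\frac{\sqrt{8m}}\theta\|v\|.\tag{8}$$
So each $\operatorname{conv}S_j$ is a simplex. Of two complementary faces, one does not contain $0$. For a difference of points from the two faces, the left side of (8) is thus at least $1$. Hence each of these simplices has facial distance at least $\theta/\sqrt{8m}$.

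**(ii) The systems.** *System $j$* is herding on $S_j\subset\mathbb R^{2j}$ with target
$$y_j=\sum_{i\le j}\lambda_i(A_i+B_i)=-\theta\sum_{i\le j}\lambda_if_i.$$
The rational numbers $\lambda_i\in[0,1/(4m)]$ are chosen below. By (6) and Corollary 4, $\|w_t\|\le3\|w_0\|+K$ for any starting weight, where $K$ depends only on $m$ and $\theta$. Put $R_m=1$ and $R_{j-1}=3R_j+K$.

For a weight $w$ write $\xi_i=\langle w,g_i\rangle$, $\zeta_i=\langle w,f_i\rangle$ and $I_i=\xi_i+\zeta_{i-1}/4$. The inner products of $w$ with $A_i$, $B_i$ and $0$ are $I_i-\theta\zeta_i$, $-I_i$ and $0$. Call $w$ *quiet* if $0$ is a maximizer, that is, if $0\le I_i\le\theta\zeta_i$ for all $i\le j$.

Call $w$ *initial* for system $j$ if $\|w\|\le R_j$, all $\xi_i\in\mathbb Z$, and all $\zeta_i\in\frac14\mathbb Z+\theta\mathbb Z+\theta\lambda_i\mathbb Z$. There are finitely many initial weights, and all runs below start at one. Such a run stays in this lattice and in the ball of radius $R_{j-1}$. It therefore visits finitely many weights, and their first $2j-2$ coordinates are initial for system $j-1$.

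Let $N(\cdot)$ count the choices in $\ell$ consecutive steps. Applying (8) to the change of the weight gives
$$\sum_{i\le j}\big(|N(A_i)-\ell\lambda_i|+|N(B_i)-\ell\lambda_i|\big)\le N_0:=2R_0\sqrt{8m}/\theta.\tag{9}$$
Fix an integer $\ell_0>\max\{2N_0,4m\}$. By (9), the point $0$ is chosen at least once in any $\ell_0$ consecutive steps. Since $\ell_0$ does not depend on the $\lambda_i$, we may and do require $\lambda_i\le1/\ell_0$.

**(iii) Going down.** *If $\lambda_1,\dots,\lambda_j>0$, every finite run of system $j$ can be continued to a quiet weight with $\zeta_j\le4\theta^{1-j}$.*

Break ties by a fixed order that puts $0$ first. The run then enters a cycle. By (9), every point of $S_j$ is chosen on this cycle. Let $X_i$ and $Z_i$ be the ranges (maximum minus minimum) of $\xi_i$ and $\zeta_i$ on the cycle, with $\xi_{j+1}=X_{j+1}=0$.

The quantity $\omega_i=\zeta_i-\xi_{i+1}/4$ falls by $\theta\lambda_i$ in each step. It also rises by $\theta$ when $A_i$ is chosen, and it undergoes no other change. Every weight on the cycle comes at most $\ell_0$ steps after a quiet weight, at which $\zeta_i\ge0$. So on the cycle
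$$\zeta_i\ge-\theta-X_{i+1}/4.\tag{10}$$

When $A_i$ is chosen, $\theta\zeta_i\le I_i$. At the last preceding choice of $B_i$ we had $I_i\le0$, and since then $\xi_i$ has risen by at most $1$. For $i=1$ we even had $I_1=\xi_1\le-1$, because ties favour $0$. Hence $\zeta_i\le Y_i$ at each choice of $A_i$, where
$$Y_1=0,\qquad Y_i=(1+Z_{i-1}/4)/\theta\quad(i\ge2).$$
Since $\omega_i$ rises only at these choices, on the whole cycle
$$\zeta_i\le Y_i+\theta+X_{i+1}/4.\tag{11}$$

For $i\ge2$, the maximum of $\xi_i$ occurs just after a choice of $B_i$ and is at most $1-\min\zeta_{i-1}/4$. Its minimum occurs just after a choice of $A_i$ and is at least $\theta\min\zeta_i-\max\zeta_{i-1}/4-1$. With (10) and (11) we obtain
$$Z_i\le Y_i+2\theta+X_{i+1}/2,\qquad X_i\le3+Z_{i-1}/4+\theta X_{i+1}/4,$$
for $1\le i\le j$ and $2\le i\le j$ respectively.

Let $Q$ be the largest of the numbers $\theta^{i-1}Z_i$ and $\theta^{i-2}X_i$ over these two index ranges. Then $\theta^{i-1}Y_i\le1+Q/4$, and
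$$Q\le\max\{2+3Q/4,\ 3+Q/2\}.$$
So $Q\le8$, and (11) gives $\zeta_j\le4\theta^{1-j}$ on the cycle. The cycle contains a quiet weight, which proves the claim.

**(iv) Going up.** *Let $h_j=9^{1-j}\theta^{-j}$. We can choose $\lambda_1,\dots,\lambda_{m-1}>0$ and $\lambda_m=0$ such that, for each $j$ and each initial weight, some run of system $j$ reaches a quiet weight with $\zeta_j\ge h_j$.*

For $j=1$ any permitted $\lambda_1$ works. If $\theta\zeta_1\le1$, then $A_1$ or $B_1$ has non-negative inner product with $w$, because $\xi_1$ is an integer. Avoid $0$ whenever possible. Within $\ell_0$ steps the choice of $0$ is forced, and this happens at a quiet weight with $\theta\zeta_1>1$.

Now let $j\ge2$ and assume the claim for $j-1$. Since $\theta\le9^{-m}$, we have $4\theta^{2-j}\le h_{j-1}/2$. By (iii), from each initial weight of system $j-1$ some finite run visits two quiet weights whose values of $\zeta_{j-1}$ differ by at least $h_{j-1}/2$. Fix one such run for each of the finitely many initial weights, and let $T$ bound their lengths. Choose a permitted $\lambda_j$ with $2\lambda_j<1/(T+1)$, positive if $j<m$ and zero if $j=m$.

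Suppose system $j$ is at a weight with $\theta\zeta_j<h_{j-1}/8$. As long as neither $A_j$ nor $B_j$ is a maximizer, we can copy the fixed run of system $j-1$ that starts from the first $2j-2$ coordinates. During this time $\xi_j$ is constant and $\zeta_j$ does not increase.

If neither point were a maximizer at any weight of the copied run, then both quiet weights would satisfy
$$0\le I_j\le\theta\zeta_j<h_{j-1}/8.$$
This is impossible, since their values of $I_j$ differ by at least $h_{j-1}/8$. So we can choose $A_j$ or $B_j$ within $T+1$ steps.

We repeat this while $\theta\zeta_j<h_{j-1}/8$. It cannot go on forever, because by (9) these two points have joint long-run frequency $2\lambda_j<1/(T+1)$. Hence we reach $\theta\zeta_j\ge h_{j-1}/8$. At most $\ell_0$ steps later the weight is quiet and
$$\zeta_j\ge\frac{h_{j-1}}{8\theta}-\theta\ge\frac{h_{j-1}}{9\theta}=h_j.$$

**(v) Conclusion.** The point $y=y_m$ is relatively interior to the face $\operatorname{conv}S_{m-1}$, so $k=2m-2$. The weight $w_0=y$ is initial for system $m$ and has $\zeta_m=0$. By (iv), some run reaches $\zeta_m\ge h_m$. Since $\lambda_m=0$, this coordinate never decreases. From then on $t\|p_t-y\|=\|w_t-w_0\|\ge h_m$. $\blacksquare$
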